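\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\conv}{\operatorname{conv}}

\title{Small Branch-and-Bound Trees for Every Objective\\ Do Not Yield a Small Extended Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that branch-and-bound, run on a compact relaxation of a $0/1$ set, solves every linear objective with a small tree. Must the integer hull have a compact extended formulation? For trees of bounded height it must, by a theorem of Cornuéjols and Dubey. We show that this fails for their ``skewed $1$-trees'', which have $2n+1$ nodes. We construct a compact relaxation on which every objective in $\R^n$ is solved by such a tree, while every linear or semidefinite formulation of the integer hull has size $2^{n^{\Omega(1)}}$. The bound persists if a gap of $n^{\Omega(1)}$ is allowed.
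\end{abstract}

\section{Introduction}

A branch-and-bound (BB) tree is built after the objective is known, whereas an extended formulation has to serve all objectives at once. In this paper, we ask whether a feasible set that is always easy for the first method is also easy for the second.

Let $P\subseteq[0,1]^n$ be a polytope and let $P_I:=\conv(P\cap\{0,1\}^n)$. We call a polytope \emph{compact} if it is the projection of a linear system with polynomially many variables and constraints. Following Cornuéjols and Dubey \cite{CD}, we write $\T(P)$ for the convex hull of the subproblems at the leaves of a BB tree $\T$. We say that $\T$ \emph{solves} $c\in\R^n$ if $cx$ has the same maximum over $\T(P)$ as over $P_I$. This means that every leaf can be pruned once an optimal solution is known.

It is proved in \cite{CD} that $k$ rounds of lift-and-project are at least as strong as all trees of height $k$ together. So if $P$ is compact and every objective is solved by a tree of bounded height, then $P_I$ is compact, even though the tree changes with the objective. The same paper introduces skewed trees, which are small but deep, and gives instances where they beat the Sherali-Adams hierarchy. In these instances one tree solves all objectives, so $P_I$ is compact by the theorem of Balas \cite{Balas} on unions of polytopes. This suggests the following question.

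\begin{quote}
\emph{If $P$ is compact and every objective is solved by some tree of polynomial size, is $P_I$ compact?}
\end{quote}

The next example shows that the difficulty lies in the word ``every''.

\begin{example}
Let $P$ be the fractional stable set polytope of a graph. Each clique inequality is proved by a skewed tree that branches on the vertices of the clique first. For some graphs, no compact relaxation of $P_I$ implies all clique inequalities \cite{Goos}. Thus known results already let BB beat all compact linear programs on a selected family of objectives.

However, small trees for individual inequalities do not give a small tree for their sum. If the graph has $t$ disjoint triangles with no edges between them, then proving the sum of their clique inequalities takes a tree of size exponential in $t$ \cite{BCDJ}.
\end{example}

Lower bounds for extended formulations usually come from embedding a hard inequality in many independent places, which invites the same blow-up. We avoid it by constructing exponentially many inequalities that are hard to impose together, but such that no objective needs more than one of them. This answers the question in the negative: $P$ is compact, every $c\in\R^n$ is solved by a tree with $2n+1$ nodes, and every linear or semidefinite formulation of $P_I$ has size $2^{n^{\Omega(1)}}$.

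We note that polynomial-time optimization is known not to imply a small formulation. This was shown for matchings by Rothvoss \cite{Rothvoss} and, in the semidefinite case, in \cite{OpenAI}, and for explicit matroids by Pelleriti and Pokutta \cite{PP}. We know of no compact relaxation of those polytopes on which BB solves all objectives with small trees. Every binary program has a reformulation with a tree of linear size \cite{DDMS}, but it is not compact in general. A small tree also yields a short proof by lift-and-project cuts \cite{BCDJ}, but the cuts depend on the objective. In the other direction, BB can need exponential trees when $P_I$ is compact; see \cite{DS} and Section 5 of \cite{CD}.

In Section~\ref{sec:ef}, we state the main theorem and prove the technical lemma behind the lower bound.

In Section~\ref{sec:nogood}, we show that skewed $1$-trees handle any number of no-good constraints, provided that the excluded faces are pairwise nonadjacent and the relaxation misses each of them.

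In Section~\ref{sec:systems}, we give two constraint systems. The first is refuted by linear programming, but only by a tiny margin. The second stores many bits in few variables.

In Section~\ref{sec:polytope}, we combine these systems to build the faces and a compact relaxation that misses them all.

In Section~\ref{sec:limits}, we show that no small formulation stays far from all of the faces, which completes the proof.

\section{Extended Formulations}\label{sec:ef}

We first fix the terminology for trees, and then collect what we need about semidefinite formulations.

\subsection{Trees and the Main Theorem}

As in \cite{CD}, a BB tree is a binary tree that branches on disjunctions $x_j=0\vee x_j=1$. The \emph{atom} of a node is the set of points of $P$ that satisfy its branching constraints, and $\T(P)$ is the convex hull of the atoms of the leaves. The lift-and-project operator is
\[
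L(P)=\bigcap_{j\in[n]}\conv\{x\in P: x_j\in\{0,1\}\},
\]
and $L^k$ is its $k$-th iterate. Section 6 of \cite{CD} shows that $L^k(P)\subseteq\T(P)$ whenever $\T$ has height at most $k$.

\begin{definition}[\cite{CD}]
For a permutation $\pi$ of $[n]$, the \emph{skewed $1$-tree} $\T^{\pi,1}$ branches on $x_{\pi(1)},\dots,x_{\pi(n)}$ in this order and continues only below the branches that fix a variable to $0$. It has $2n+1$ nodes.
\end{definition}

A convex set has a \emph{semidefinite lift of size $r$} if it is an affine image of an affine section of the cone of $r\times r$ positive semidefinite (psd) matrices. A linear extended formulation with $r$ inequalities is a special case.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that, for infinitely many $n$, some polytope $P\subseteq[0,1]^n$ has the following properties.
\begin{enumerate}
\item $P$ has a linear extended formulation of size $n^{O(1)}$ with coefficients in $\{0,\pm1\}$.
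\item Every $c\in\R^n$ is solved by a skewed $1$-tree.
\item If $R\supseteq P_I$ has a semidefinite lift of size at most $2^{n^\delta}$, then some $c\in\{0,1\}^n$ satisfies
\[
\min_{x\in P_I}cx\ge1\qquad\text{and}\qquad\inf_{x\in R}cx<n^{-\delta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Semidefinite Lifts}

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ for the Frobenius norm. The next statement combines the factorization theorem for lifts with the rescaling of psd factorizations.

\begin{theorem}[\cite{FGPRT,BDP}]\label{thm:fact}
Let $R$ have a semidefinite lift of size $r$. Take finitely many points $x^\ell\in R$ and finitely many affine functions $f_a$ that are nonnegative on $R$, with all $f_a(x^\ell)\le n$. Then there are psd matrices $A_a,B(\ell)$ such that $f_a(x^\ell)=\langle A_a,B(\ell)\rangle$ and $\|A_a\|_F\|B(\ell)\|_F\le(r+1)^2n$ for all $a,\ell$.
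\end{theorem}

Let $\Sigma$ be a finite alphabet with at least two letters. A function on $\Sigma^M$ has \emph{degree at most $d$} if it is a sum of functions of at most $d$ coordinates each. A \emph{pseudo-expectation of order $d$} is a linear functional $\pE$ on the functions of degree at most $2d$ such that $\pE1=1$ and $\pE g^2\ge0$ for all $g$ of degree at most $d$.

Pseudo-expectations were turned into lower bounds for arbitrary semidefinite lifts by Lee, Raghavendra and Steurer \cite{LRS}; see \cite{KL} for a recent strengthening. The lemma below is a variant of the smoothing theorem of \cite{OpenAI}. That theorem has the same kind of variance hypothesis, and it also tracks the Frobenius norm of a weighted Gram matrix one coordinate at a time. It needs the variance to be exponentially small in $|\Sigma|$, which our large alphabets rule out. Using matrix square roots makes the dependence polynomial.

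\begin{lemma}\label{lem:lift}
Let $\Delta=2M|\Sigma|$. Let $\A,\Ln$ be finite sets, and let $\Ln(\alpha,b)\subseteq\Ln$ be nonempty for $\alpha\in\A$ and $b\in\Sigma$. Assume that
\begin{equation}\label{eq:mix}
\E_{\alpha\in\A}\Big(\E_{\ell\in\Ln(\alpha,b)}\,g(\ell)-\E_{\ell\in\Ln}\,g(\ell)\Big)^2\le\Delta^{-18}\,\E_{\ell\in\Ln}\,g(\ell)^2
\end{equation}
for all $b\in\Sigma$ and $g:\Ln\to\R$, where all averages are uniform. Write $\Ln(a,z)=\prod_i\Ln(a_i,z_i)$.

Then for every psd-valued function $B$ on $\Ln^M$ there is an $a\in\A^M$ with the following property. If $A$ is psd and $f(z)=\E_{\ell\in\Ln(a,z)}\langle A,B(\ell)\rangle$ has degree at most $2d$, then every pseudo-expectation of order $d$ satisfies
\[
\pE f\ge-\Delta^{-d}\,\|A\|_F\max_\ell\|B(\ell)\|_F .
\]
\end{lemma}

\begin{proof}
We use the following inequality of Powers-St{\o}rmer type \cite{PS}, for psd $Y$ and $Y'$:
\begin{equation}\label{eq:ps}
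\|(Y^{1/2}-Y'^{1/2})^2\|_F\le\|Y-Y'\|_F .
\end{equation}
To see it, put $D=Y^{1/2}-Y'^{1/2}$ and $S=Y^{1/2}+Y'^{1/2}$. Then $Y-Y'=(DS+SD)/2$ and $S\succeq\pm D$. A unit eigenvector $u$ of $D$ with eigenvalue $\theta$ therefore has $|u^\top(Y-Y')u|=|\theta|\,u^\top Su\ge\theta^2$. Squaring and summing over an orthonormal eigenbasis gives \eqref{eq:ps}.

For a matrix-valued function, let $\|B\|=(\E\|B\|_F^2)^{1/2}$. Let $\bar B$ and $B_{\alpha,b}$ be the averages of $B$ over $\ell_1\in\Ln$ and over $\ell_1\in\Ln(\alpha,b)$. Both are functions of $\ell_2,\dots,\ell_M$. Applying \eqref{eq:mix} to each entry gives $\E_\alpha\|B_{\alpha,b}-\bar B\|\le\Delta^{-9}\|B\|$. So we can choose $a_1$ with
\[
\sum_b\|B_{a_1,b}-\bar B\|\le|\Sigma|\Delta^{-9}\|B\|.
\]
Put $V_*=\bar B^{1/2}$ and $V_b=\Delta^4(B_{a_1,b}^{1/2}-V_*)$ for $b\in\Sigma$. Let $V$ be the block row formed by these matrices, and let $B'=V^\top V$. By \eqref{eq:ps},
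\[
\|B'\|=\|VV^\top\|\le\|\bar B\|+\Delta^8\sum_b\|B_{a_1,b}-\bar B\|\le\Big(1+\frac1{2M}\Big)\|B\| .
\]
Moreover, $B_{a_1,b}=J_b^\top B'J_b$ for the constant matrix $J_b=(e_*+\Delta^{-4}e_b)\otimes I$.

Now repeat this step with $B'$ and the second coordinate, and so on. After $M$ steps we have chosen $a$ and obtained a constant psd matrix $B^*$ with $\|B^*\|_F\le2\|B\|$. Its blocks are indexed by pairs of partial assignments $\rho,\rho'\in(\Sigma\cup\{*\})^M$. Let $|\rho|$ be the number of assigned coordinates, and let $1_\rho(z)$ indicate that $z$ extends $\rho$. Then
\[
f(z)=\sum_{\rho,\rho'}\Gamma_{\rho\rho'}\,\Delta^{-4|\rho|-4|\rho'|}\,1_\rho(z)1_{\rho'}(z),
\qquad \Gamma_{\rho\rho'}=\langle A,B^*_{\rho\rho'}\rangle .
\]
The matrix $\Gamma$ is psd, and its entries are at most $\gamma:=2\|A\|_F\|B\|$ in absolute value.

Write $f=f_0+f_1$, where $f_0$ collects the terms with $|\rho|,|\rho'|\le d$. Then $f_0$ is a sum of squares of functions of degree at most $d$, so $\pE f_0\ge0$. Each $z$ extends $\binom Mt\le\Delta^t$ partial assignments of size $t$, so $\|f_1\|_\infty\le8\gamma\Delta^{-3d-3}$.

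Finally, $f_1=f-f_0$ has degree at most $2d$. Fix a letter, and expand $f_1$ in the functions $1_\rho$ for which $|\rho|\le2d$ and $\rho$ avoids that letter. By Möbius inversion, the coefficient of $1_\rho$ is at most $2^{|\rho|}\|f_1\|_\infty$ in absolute value. We also have $|\pE1_\rho|\le1$. For $|\rho|\le d$ this holds because $1_\rho$ and $1-1_\rho$ equal their squares, and for $|\rho|\le2d$ it follows by Cauchy-Schwarz. Since $\Delta\ge4$,
\[
|\pE f_1|\le\sum_{t\le2d}(2M|\Sigma|)^t\,\|f_1\|_\infty\le16\gamma\Delta^{-d-3}\le\Delta^{-d}\|A\|_F\|B\|.\qedhere
\]
\end{proof}

\section{Exponentially Many No-Good Constraints}\label{sec:nogood}

In this section, we give a condition under which every objective is easy for BB. Section 4 of \cite{CD} removes polynomially many vertices of the cube with one tree. We remove arbitrarily many faces and let the tree depend on the objective. That nonadjacent sets of vertices can be removed independently is known from Proposition 7 of \cite{AADK}.

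Partition the $n$ variables into groups, and let $Q$ be the set of $x\ge0$ whose coordinates sum to $1$ in each group. A vertex of $Q$ selects one variable from each group. Given sets of variables $Z_a$, define the faces
\[
F_a=\{x\in Q: x(Z_a)=0\},\qquad\text{where } x(Z_a)=\sum_{e\in Z_a}x_e .
\]
Let $X$ be the set of vertices of $Q$ that lie in no $F_a$, that is, those satisfying all the no-good constraints $x(Z_a)\ge1$. We call the faces \emph{separated} if, for $a\ne a'$, every vertex of $F_a$ differs from every vertex of $F_{a'}$ in at least two groups.

\begin{theorem}\label{thm:bb}
Suppose that the faces $F_a$ are separated and $X\neq\emptyset$. Let $P$ be a polytope with $X\subseteq P\subseteq Q$ that is disjoint from every $F_a$. Then $P_I=\conv(X)$, and every objective is solved by a skewed $1$-tree.
\end{theorem}

\begin{proof}
The $0/1$ points of $P$ are vertices of $Q$ in no $F_a$, so $P\cap\{0,1\}^n=X$. Let $x^*$ be a vertex that maximizes $cx$ over $Q$. If $x^*\in X$, then every tree solves $c$. Otherwise $x^*\in F_a$ for some $a$, and we let $\pi$ list the variables of $Z_a$ first.

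For $e\in Z_a$, let $x^e$ be obtained from $x^*$ by selecting $e$ in its group. Since $Q$ is a product, $x^e$ maximizes $cx$ over $\{x\in Q:x_e=1\}$. It is not in $F_a$, and by separation it is in no other $F_{a'}$. Hence $x^e\in X$, and a leaf that fixes $x_e=1$ has value at most the integer optimum. Every other leaf fixes all of $Z_a$ to $0$, so its atom lies in $P\cap F_a=\emptyset$.
\end{proof}

For BB, it is enough that $x(Z_a)$ is positive on $P$, however small it is. A formulation of $P_I$ must prove $x(Z_a)\ge1$. We will construct separated faces for which the first task is easy and the second is hard.

\section{Two Constraint Systems}\label{sec:systems}

In this section, we prepare the two systems from which the faces are built.

\subsection{A Flow System with a Small Margin}

A \emph{fractional solution} of a constraint system gives each constraint a probability distribution on its satisfying assignments, so that all constraints containing a variable agree on its marginal.

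\begin{lemma}\label{lem:flow}
Let $d,K$ be positive integers and $H=512d^2$. There is a system $\Phi$ of $(dK)^{O(1)}$ constraints of arity at most two, on $m=4(d+1)KH$ variables over an alphabet $\Sigma_0$ of size $8K^2H^2$, such that
\begin{enumerate}
\item $\Phi$ has no fractional solution, and
\item under some pseudo-expectation of order $d$, the number of violated constraints has value at most $H^2/K$.
\end{enumerate}
\end{lemma}

A related gap for Sherali-Adams appears in \cite{GHJ}. Our proof evaluates a symmetrized polynomial at an impossible cardinality, as in Grigoriev's knapsack bound \cite{Gknap}, and controls it by Markov's inequality, as in \cite{NS}.

\begin{proof}
Put $s=KH$ and $D=2d+1$. There are $2s$ wires, of which $s$ are \emph{single} and the others form $H$ \emph{bundles} of $K$ wires. For each layer $t\in\{0,\dots,D\}$ and wire $i\in[2s]$ there is a variable $(t,i)$. Its value consists of a state, on or off, and two pointers in $[2s]$, one backward and one forward. The constraints are the following.
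\begin{itemize}
\item[(a)] For $t\in[D]$ and wires $i,j$: the variable $(t-1,i)$ is on and points forward to $j$ if and only if $(t,j)$ is on and points backward to $i$.
\item[(b)] For each $i\le s+1$, the variable $(D,i)$ is on.
\item[(c)] For each two wires of a bundle, their states in layer $0$ are equal.
\item[(d)] For each bundle, its first wire is off in layer $0$.
\end{itemize}
In a fractional solution, (a) forces the expected number of wires that are on to be the same in all layers. This number is at least $s+1$ by (b), and at most $s$ by (c) and (d). This proves the first statement.

A \emph{routing} consists of sets $U_0,\dots,U_D\subseteq[2s]$ of size $s+1$, with $U_D=[s+1]$, and permutations $\sigma_1,\dots,\sigma_D$ of $[2s]$ with $\sigma_t(U_{t-1})=U_t$. It defines an assignment in which $(t,i)$ is on when $i\in U_t$, and points backward to $\sigma_t^{-1}(i)$ and forward to $\sigma_{t+1}(i)$. The unused pointers in the two end layers are set to $1$. This assignment satisfies (a) and (b).

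\begin{claim}\label{cl:sos}
Let $g$ have degree at most $d$. For a uniformly random routing, $\E[g^2\mid U_0]$ is a sum of squares of polynomials of degree at most $5d$ in the incidence vector of $U_0$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:sos}]
Give weight $1$ to the indicators $[i\in U_t]$ and weight $2$ to the indicators $[\sigma_t(i)=j]$. Then $g$ is a polynomial in these indicators, in which each monomial has weight at most $5d$ and involves at most $2d$ of the permutations.

Let $\Pi_t$ average over $\sigma_t$ with everything else fixed. Given the sets $U_0,\dots,U_D$, the permutations are independent, so the $\Pi_t$ are commuting orthogonal projections. By symmetry, $\Pi_t$ turns a product of $k$ indicators $[\sigma_t(i)=j]$ into a function of the corresponding $2k$ indicators $[i\in U_{t-1}]$ and $[j\in U_t]$. Hence it removes $\sigma_t$ from a polynomial without increasing the weight.

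Since $D>2d$, each monomial of $g$ is fixed by some $\Pi_t$, and so $\prod_t(1-\Pi_t)g=0$. It follows that $g=\sum_tg_t$, where $g_t=\Pi_t\prod_{t'<t}(1-\Pi_{t'})g$. These functions are orthogonal, so $\E[g^2\mid U_0]=\sum_t\E[g_t^2\mid U_0]$.

The function $g_t$ does not involve $\sigma_t$. Given $U_0$, the other $D-1$ permutations are independent and uniform, because each choice of them extends to exactly $(s+1)!\,(s-1)!$ routings. Once they are fixed, the sets $U_t,\dots,U_D$ are constant and $U_0,\dots,U_{t-1}$ are permuted copies of $U_0$. Thus $g_t$ becomes a polynomial of degree at most $5d$ in the incidence vector of $U_0$. Averaging its square over these permutations proves the claim.
\end{proof}

For $u\in\{0,1\}^s$ and $v\in\{0,1\}^H$, let $U_0$ consist of the single wires $i$ with $u_i=0$ and all wires of the bundles $j$ with $v_j=1$. This set has size $s+1$ exactly when $|u|=K|v|-1$. A routing from it violates exactly $|v|$ constraints, all of type (d).

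For $V\in[H]$, choose $u,v$ uniformly with $|v|=V$ and $|u|=KV-1$, and then choose a uniform routing from $U_0$. Let $\phi_f(V)$ be the resulting expectation of $f$. The mean of a multilinear monomial $u^Iv^J$ over $|u|=S$ and $|v|=V$ is
\begin{equation}\label{eq:sym}
\binom S{|I|}\binom V{|J|}\Big/\binom s{|I|}\binom H{|J|},
\end{equation}
which is a polynomial in $(S,V)$ of degree $|I|+|J|$. The squares in Claim~\ref{cl:sos} span the functions $f$ of degree at most $2d$. For such $f$, the function $\phi_f$ therefore extends to a unique polynomial of degree at most $10d$. Define
\[
\pE f=\frac1{1+H/K}\Big(\phi_f(0)+\frac1K\sum_{V=1}^H\phi_f(V)\Big).
\]
Then $\pE1=1$. If $f$ counts the violated constraints, then $\phi_f(V)=V$, so $\pE f\le H^2/K$.

It remains to prove that $\pE g^2\ge0$. Let $h(u,v)$ have degree at most $5d$. Averaging over $|u|=S$ and $|v|=V$, set
\[
p(S,V)=\E_u\E_v\,h^2,\qquad p_1(S,V)=\E_u(\E_v\,h)^2,\qquad p_0(S,V)=(\E_u\E_v\,h)^2 .
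\]
By \eqref{eq:sym}, these are polynomials of degree at most $10d$, and $p_0$ is a square. By Claim~\ref{cl:sos}, it suffices to show that
\begin{equation}\label{eq:goal}
p(-1,0)\ge-\frac1K\sum_{V=1}^Hp(KV-1,V).
\end{equation}
We have $p_0\le p_1\le p$ at the integer points of $[0,s]\times[0,H]$. There is only one $v$ of weight zero and only one $u$ of weight zero. Since $s,H>10d$, this gives the polynomial identities $p(S,0)=p_1(S,0)$ and $p_1(0,V)=p_0(0,V)$. Consequently $\psi(V):=(p_1-p_0)(KV-1,V)$ satisfies
\[
p(-1,0)\ge\psi(0),\qquad\psi(1/K)=0,\qquad0\le\psi(V)\le p(KV-1,V)\ \text{ for }V\in[H].
\]
Let $\mu$ be the maximum of $|\psi'|$ on $[0,H]$. Every point of this interval is within distance $1$ of $[H]$, so Markov's inequality gives
\[
\mu\le\frac{2(10d)^2}H\max_{[0,H]}|\psi|\le\frac12\Big(\max_{V\in[H]}\psi(V)+\mu\Big).
\]
Hence $\mu\le\max_{V\in[H]}\psi(V)$. Since $\psi(0)\ge-\mu/K$, inequality \eqref{eq:goal} follows.
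\end{proof}

\subsection{A Parity System with Many Equations}

The next lemma is the lower bound of Grigoriev \cite{Gpar} and Schoenebeck \cite{Sch}. We include the standard proof for our parameters.

\begin{lemma}\label{lem:xor}
Let $d\ge14$, $N=108d^2$ and $\Lambda\le2^{-29}d^{13}$. There are sets $E_1,\dots,E_\Lambda\subseteq[N]$ of size $27$ with the following property. For every $\beta\in\{0,1\}^\Lambda$, some pseudo-expectation of order $d$ on $\{0,1\}^N$ gives value $1$ to the indicator of each equation $\sum_{j\in E_h}w_j\equiv\beta_h\pmod2$.
\end{lemma}

\begin{proof}
Split $[N]$ into $27$ parts of size $4d^2$, and let each $E_h$ pick one element from each part, independently and uniformly. For $J\subseteq[\Lambda]$, let $\partial J$ be the symmetric difference of the sets $E_h$ with $h\in J$.

Suppose $|J|=t\le4d$. Each of the $27t$ picks repeats an earlier one with conditional probability at most $1/d$. If at most $13t$ picks are repeats, then at least $t$ elements are picked exactly once. So $|\partial J|<t$ has probability at most $2^{27t}d^{-13t}$. Since $\sum_{t\ge1}(2^{27}\Lambda d^{-13})^t\le1/3$, we can fix the sets so that $|\partial J|\ge|J|$ whenever $|J|\le4d$.

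Let $\chi_I(w)=(-1)^{\sum_{j\in I}w_j}$. For $|I|\le2d$, put $\pE\chi_I=(-1)^{\sum_{h\in J}\beta_h}$ if $I=\partial J$ for some $J$ with $|J|\le2d$, and put $\pE\chi_I=0$ otherwise. Such a $J$ is unique, by the expansion property.

Call two sets $I,I'$ of size at most $d$ equivalent if $\pE\chi_{I\triangle I'}\ne0$. If $J$ and $J'$ witness $I\sim I'$ and $I'\sim I''$, then $|J\triangle J'|\le4d$, and hence $|J\triangle J'|\le|I\triangle I''|\le2d$. So the relation is transitive and the signs multiply. The matrix $(\pE\chi_I\chi_{I'})$ is therefore block diagonal with psd blocks of rank one. Finally, $\pE\chi_{E_h}=(-1)^{\beta_h}$.
\end{proof}

\section{A Compact Relaxation That Misses Every Face}\label{sec:polytope}

In this section, we construct the polytope of Theorem~\ref{thm:main}. A face will be indexed by a list $a$ of points in a finite plane. A vertex of that face proposes lines through these points, separately for each constraint. The flow system forces some proposals to disagree, and two different lines through a point reveal the point, much as double spending reveals an identity in electronic cash \cite{CFN}. The parity system then recovers all of $a$ from the few revealed points. This decoding separates the faces, and a linear program can carry it out.

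Let $d$ be a large power of two, $H=512d^2$ and $N=108d^2$. Let $K$ be the least power of two with $K\ge4NdH^2$, and take $\Phi,m,\Sigma_0$ from Lemma~\ref{lem:flow}. There are $M=Nm$ \emph{positions}, arranged in $N$ \emph{blocks}, each of which is a copy of the variable set of $\Phi$. Put $\Sigma=\Sigma_0\times\{0,1\}$ and $\Delta=2M|\Sigma|$, and let $q$ be the least power of two with $q\ge\Delta^{20}$. Then $|\Sigma|$ is a power of two, $M=O(d^{12})$ and $q=d^{O(1)}$.

\subsection{Colored Lines}

Fix a set $S_0$ of $q/2$ nonzero elements of $\F_q$. The \emph{points} are $\A=S_0\times\F_q$ and the \emph{lines} are $\Ln=\F_q^2$. The line $(\mu,\nu)$ passes through $\alpha=(\alpha_1,\alpha_2)$ if $\alpha_2=\mu\alpha_1+\nu$. Two distinct lines share at most one point.

Identify $\Sigma$ with a vector space over $\F_2$, and fix an $\F_2$-linear surjection $\tau:\F_q\to\Sigma$. If $(\mu,\nu)$ passes through $\alpha$, its \emph{color at $\alpha$} is $\tau(\mu\alpha_1^2)$. Let $\Ln(\alpha,b)$ be the set of the $q/|\Sigma|$ lines through $\alpha$ that have color $b$ there.

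\begin{lemma}\label{lem:lines}
The sets $\Ln(\alpha,b)$ satisfy \eqref{eq:mix}.
\end{lemma}

\begin{proof}
We may assume $\E g=0$. Let $\omega:\F_q\to\{\pm1\}$ be a nontrivial additive character, and write $g(\mu,\nu)=\sum_{\xi,\eta}\hat g(\xi,\eta)\,\omega(\xi\mu+\eta\nu)$. The function $y\mapsto|\Sigma|\cdot[\tau(y)=b]$ is a signed sum of $|\Sigma|$ characters $\omega(\theta y)$. So the average of $g$ over $\Ln(\alpha,b)$ is a signed sum of $|\Sigma|$ terms of the form
\[
\E_\mu\,g(\mu,\alpha_2+\mu\alpha_1)\,\omega(\theta\mu\alpha_1^2)=\sum_\eta\hat g(\eta\alpha_1+\theta\alpha_1^2,\eta)\,\omega(\eta\alpha_2).
\]
By Parseval's identity in $\alpha_2$, the mean square of this term over $\A$ is
\[
\frac2q\sum_{\alpha_1\in S_0}\sum_\eta\hat g(\eta\alpha_1+\theta\alpha_1^2,\eta)^2\le\frac4q\,\E g^2.
\]
The inequality holds because $\hat g(0,0)=0$, and the equation $\eta\alpha_1+\theta\alpha_1^2=\xi$ has at most two solutions when $(\xi,\eta)\ne(0,0)$. Thus the left side of \eqref{eq:mix} is at most $(4|\Sigma|^2/q)\,\E g^2\le\Delta^{-18}\,\E g^2$.
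\end{proof}

\subsection{The Faces}

Since $|\A|$ is a power of two, writing each point in binary identifies $\A^M$ with $\{0,1\}^\Lambda$, where $\Lambda=M\log_2|\A|=O(d^{12}\log d)$. Let $a[h]$ denote bit $h$ of $a\in\A^M$. For large $d$, Lemma~\ref{lem:xor} gives each bit $h$ a set $E_h$ of $27$ blocks.

A \emph{test} $C$ has a set $I_C$ of positions and a requirement on the colors $z_i\in\Sigma$ for $i\in I_C$. There are two kinds.
\begin{itemize}
\item For each block and each constraint of $\Phi$, a \emph{flow test} requires the $\Sigma_0$-components of the colors in that block to satisfy the constraint.
\item For each bit $h$ and each choice of one position from every block in $E_h$, a \emph{parity test} requires the $\{0,1\}$-components of the $27$ colors to sum to $a[h]$ modulo $2$.
\end{itemize}
Every test is listed twice, and we call the two copies \emph{twins}.

Each test $C$ has its own group of variables $x_{C,\lambda}$, one for each tuple of lines $\lambda\in\Ln^{I_C}$. This defines $Q$, with $n=d^{O(1)}$ variables. We say that $a$ \emph{accepts} the variable $(C,\lambda)$ if $\lambda_i$ passes through $a_i$ for all $i\in I_C$, and the colors of these lines at these points meet the requirement of $C$. Let $Z_a$ be the set of variables that $a$ does not accept, and define $F_a$ and $X$ as in Section~\ref{sec:nogood}.

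For a block $j$, let $R_j$ be the set of $x\in Q$ such that, for each position $i$ of the block and each line $\ell$, the sum $\sum_{\lambda:\lambda_i=\ell}x_{C,\lambda}$ is the same for all tests $C$ with $i\in I_C$.

A \emph{certificate} $W$ for bit $h$ consists of the following.
\begin{itemize}
\item For each block $j\in E_h$: a position $i_j$ of that block, and two variables that assign different lines to $i_j$.
\item One variable of a parity test for $h$ whose positions are the $i_j$.
\end{itemize}
Suppose that $a$ accepts all variables of $W$. Then each $a_{i_j}$ is the common point of two known lines. The last variable gives the colors at these points, and so determines $a[h]$. Thus all such $a$ have the same bit $h$, which we call the \emph{value} of $W$. If there is no such $a$, the value is arbitrary. Let $\W_h$ be the set of certificates for $h$. It has size $n^{O(1)}$.

\begin{lemma}\label{lem:decode}
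The following hold.
\begin{enumerate}
\item $R_j\cap F_a=\emptyset$ for all $j\in[N]$ and all $a$.
\item A vertex of $Q$ that is in none of $R_1,\dots,R_N$ selects, for each $h$, all variables of some $W\in\W_h$.
\item The faces $F_a$ are separated.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $x\in R_j\cap F_a$. For each flow test of block $j$, the point $x$ gives a distribution on tuples of lines accepted by $a$, and these distributions have consistent marginals. Replace the line at position $i$ by the $\Sigma_0$-component of its color at $a_i$. The result is a fractional solution of $\Phi$, contradicting Lemma~\ref{lem:flow}.

A vertex outside $R_j$ selects two variables that assign different lines to some position $i_j$ of block $j$. It also selects a variable in every parity test. This proves the second statement.

Suppose that $F_a$ and $F_{a'}$ share a vertex. By the first two statements, for each $h$ there is a certificate whose variables are accepted by both $a$ and $a'$. Hence $a=a'$. So for $a\ne a'$ there is a test in which no variable is accepted by both, since otherwise we could assemble a common vertex. The same holds for its twin, which gives the two required groups.
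\end{proof}

\subsection{The Relaxation}

\begin{theorem}\label{thm:compact}
There is a polytope $P$ with $X\subseteq P\subseteq Q$ that is disjoint from every $F_a$ and has an extended formulation of size $n^{O(1)}$ with coefficients in $\{0,\pm1\}$.
\end{theorem}

\begin{proof}
Whether a variable $e=(C,\lambda)$ belongs to $Z_a$ depends on only $O(\log q)$ bits of $a$. These are the bits of the points $a_i$ with $i\in I_C$, and one more bit if $C$ is a parity test. Let $\mathcal V$ be the set of pairs $(e,\rho)$ such that $\rho$ is an assignment to these bits that puts $e$ in $Z_a$. Then $|\mathcal V|=n^{O(1)}$.

Let $R_0$ be the set of $x\in Q$ for which there are $y,t\ge0$ with
\begin{align*}
&\sum_{W\in\W_h}y_W=1&&\text{for each bit }h,\\
&y_W\le x_e&&\text{for each certificate $W$ and each variable $e$ of $W$},\\
&\sum_{(e,\rho)\in\mathcal V}t_{e,\rho}=1,\\
&t_{e,\rho}\le x_e&&\text{for each }(e,\rho)\in\mathcal V,\\
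&t_{e,\rho}\le\sum_{W\in\W_h\text{ of value }\rho_h}y_W&&\text{for each $(e,\rho)\in\mathcal V$ and each bit $h$ assigned by $\rho$.}
\end{align*}

We first show that $R_0\cap F_a=\emptyset$. Suppose $x\in F_a$ satisfies this system. If $y_W>0$, then $a$ accepts all variables of $W$, so the value of $W$ is the corresponding bit of $a$. Take a pair with $t_{e,\rho}>0$. By the last constraint, $\rho$ agrees with $a$, so $e\in Z_a$. But then $t_{e,\rho}\le x_e=0$, a contradiction.

Next, let $x\in X$ be in none of $R_1,\dots,R_N$. By Lemma~\ref{lem:decode}, $x$ selects a certificate for each bit. Set $y_W=1$ for one such certificate per bit. Their values spell out some $a\in\A^M$. Since $x\notin F_a$, it selects a variable $e\in Z_a$. Set $t_{e,\rho}=1$ for the $\rho$ that agrees with $a$, and set all other auxiliary variables to $0$. This shows that $x\in R_0$.

Let $P=\conv(R_0\cup R_1\cup\dots\cup R_N)$. We have shown that $X\subseteq P\subseteq Q$. The function $x(Z_a)$ is positive on each of the $N+1$ pieces, and hence on $P$. The formulation of Balas \cite{Balas} for this union has polynomial size and coefficients in $\{0,\pm1\}$.
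\end{proof}

\section{Limits of Extended Formulations}\label{sec:limits}

In this section, we prove the lower bound and deduce the main theorem. As in \cite{Hrubes,GJW}, the slack that we study is a number of violated constraints minus a constant.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, and let $R\supseteq X$ have a semidefinite lift of size $r$. If $x(Z_a)\ge1/d$ is valid for $R$ for every $a$, then $r>2^d$.
\end{theorem}

\begin{proof}
For $\ell\in\Ln^M$, let $x^\ell$ be the vertex of $Q$ that selects the restriction of $\ell$ to $I_C$ in each test $C$. It lies in $R_1$, so it lies in $X$ by Lemma~\ref{lem:decode}. Theorem~\ref{thm:fact} gives psd matrices with
\[
x^\ell(Z_a)-\frac1d=\langle A_a,B(\ell)\rangle,\qquad\|A_a\|_F\|B(\ell)\|_F\le(r+1)^2n .
\]
By Lemma~\ref{lem:lines}, we may apply Lemma~\ref{lem:lift} to $B$. Fix the $a$ that it provides.

If $\ell\in\Ln(a,z)$, then each $\ell_i$ passes through $a_i$ and has color $z_i$ there. In this case $x^\ell(Z_a)$ equals the number $\operatorname{viol}_a(z)$ of tests whose requirement $z$ fails. Therefore
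\[
f(z):=\E_{\ell\in\Ln(a,z)}\langle A_a,B(\ell)\rangle=\operatorname{viol}_a(z)-\frac1d ,
\]
which has degree at most $27$.

We now define a pseudo-expectation on $\Sigma^M$. Take independent copies of the functional of Lemma~\ref{lem:flow} on $\zeta^1,\dots,\zeta^N\in\Sigma_0^m$. Take the functional of Lemma~\ref{lem:xor} on $w\in\{0,1\}^N$, with $\beta_h=a[h]$. Give position $i$ of block $j$ the color $(\zeta^j_i,w_j)$, and let $\pE$ be the tensor product of these $N+1$ functionals. A function of degree at most $d$ in $z$ has degree at most $d$ in each of $\zeta^1,\dots,\zeta^N,w$. Since a tensor product of psd forms is psd, $\pE$ is a pseudo-expectation of order $d$.

The parity tests contribute $0$ to $\pE\operatorname{viol}_a$. The flow tests, counted with their twins, contribute at most $2NH^2/K\le1/(2d)$. Hence Lemma~\ref{lem:lift} gives
\[
-\frac1{2d}\ge\pE f\ge-\Delta^{-d}(r+1)^2n .
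\]
Since $n=d^{O(1)}$ and $\Delta\ge d$, this forces $r>2^d$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $P$ from Theorem~\ref{thm:compact}, which gives property 1. The set $X$ contains the points $x^\ell$, and the faces are separated by Lemma~\ref{lem:decode}. So Theorem~\ref{thm:bb} gives property 2 and $P_I=\conv(X)$. Choose $\delta>0$ such that $n^\delta\le d$ for all large $d$. Then Theorem~\ref{thm:lower} gives property 3, with $c$ the incidence vector of some $Z_a$.
\end{proof}

Section 5 of \cite{CD} gives a polytope on which two rounds of lift-and-project beat all small trees together. The next corollary exhibits the opposite extreme. It also shows how much lift-and-project gains when the objective is added as a constraint before lifting.

\begin{cor}
For large $n$, the polytope $P$ of Theorem~\ref{thm:main} satisfies
\[
P_I=\bigcap_\pi\T^{\pi,1}(P)\subsetneq L^k(P)\qquad\text{for all }k\le n^{\delta/2}.
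\]
On the other hand, $L(P\cap\{x:cx\ge\gamma\})=\emptyset$ for every $c\in\R^n$ and every $\gamma>\max_{x\in P_I}cx$.
\end{cor}

\begin{proof}
The equality follows from property 2. The polytope $L^k(P)$ has a formulation of size $n^{O(k+1)}$, so the inclusion is strict by property 3.

For the last statement, let $P'=P\cap\{x:cx\ge\gamma\}$ and assume $P'\ne\emptyset$. The proof of Theorem~\ref{thm:bb} gives an $a$ such that $P'$ has no point with $x_e=1$ for any $e\in Z_a$. Hence $L(P')\subseteq P\cap F_a=\emptyset$.
\end{proof}

\begin{remark}
The trees can be found in polynomial time. Given a rational $c$, compute the best vertex $x^*$ of $Q$. Either $x^*$ lies in one of $R_1,\dots,R_N$ and is optimal, or its certificates give the only $a$ for which $x^*\in F_a$ is possible. If $x^*\notin F_a$, it is again optimal. Otherwise the best of the points $x^e$ with $e\in Z_a$ is optimal, and we branch on $Z_a$.

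One can also obey the usual rule of branching only on fractional variables. At a node that cannot be pruned, the LP solution has $x_e>0$ for some $e\in Z_a$. It has $x_e<1$, because its value exceeds the integer optimum.
\end{remark}

\begin{remark}
The constant $\delta$ is small, and we have not optimized it. The only random choice in the construction is that of the sets $E_h$. The formulation of $P$ uses auxiliary continuous variables, which carry no cost and are never branched on. We do not know whether Theorem~\ref{thm:main} holds for a polytope with polynomially many facets in the space of the $0/1$ variables.
\end{remark}

\end{document}
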